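# The memory cost of higher-order social dilemmas

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field dynamics of a three-player social dilemma can be reproduced by pairwise encounters that leave short-lived memories. Here we determine how many kinds of memory are needed to replace an $n$-player game. We consider two-strategy games in well-mixed populations under weak selection, and mass-action networks with at most two reactants per event, whose memories relax to a stable steady state. The number of memory species needed to reproduce the $n$ Landau coefficients that determine a generic game is $(2n)^{1/3}+O(1)$. The same number is necessary and sufficient to approximate its drift arbitrarily well. If payoffs are bounded and a fixed error in the selection term is tolerated, the worst-case cost is instead of order $n^{1/8}$. The lower bounds allow arbitrary feedback among memories. The matching constructions use finely tuned rates and, once the memories are adiabatically eliminated, have exactly the demographic noise of the game.

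**Keywords:** higher-order interactions, evolutionary game theory, social dilemmas, reaction networks, memory

## 1 Introduction

Whether group interactions are needed to explain a collective phenomenon depends on which pairwise models are admitted, and in particular on whether they may contain hidden variables [1]. Multiplayer games are a natural testing ground, since they have more equilibria than two-player games [2] and display an explosive onset of cooperation [3]. Villegas and Meloni [4] recently showed that the Landau coefficients of a three-player dilemma are reproduced by a pairwise reaction network with three short-lived memory species. They also noted that an $n$-player game has a polynomial payoff difference of degree at most $n-1$. Here we ask what the replacement costs as groups grow: how many memory species is an $n$-player game worth?

That finitely many suffice is known, because reaction networks can compute algebraic functions at steady state [5,6] and approximate arbitrary dynamics [7]. Storing each power of the cooperator density takes about $n$ species. The Paterson–Stockmeyer evaluation scheme [8] reduces this to order $\sqrt n$, which is optimal if one counts multiplications. A square root also appears in the related problem of quadratizing a differential equation [9], where a dense scalar equation of degree $n$ requires about $\sqrt{2n}$ or more monomial variables [10]. We know of no earlier determination of the optimal number of species, even up to a constant factor.

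We determine it up to an additive constant, for well-mixed weak-selection dynamics and memories that relax to a stable steady state. First, $(2n)^{1/3}+22$ species reproduce the first $n$ Landau coefficients of every $n$-player game while approximating its drift arbitrarily well. Second, for almost every game neither goal can be met with $(2n)^{1/3}-2$ species or fewer. Third, for bounded payoffs and fixed accuracy the exponent changes from $1/3$ to $1/8$, again with matching bounds.

## 2 Multiplayer games and their memory cost

### 2.1 Model

Each player is a cooperator ($C$) or a defector ($D$), and $\rho$ is the density of cooperators. Let $P_j^C$ and $P_j^D$ be the payoffs against $j$ cooperating co-players, let $w$ be the selection intensity, and put $h_j=\frac w2(P_j^C-P_j^D)$. Under weak selection, the Fermi rule gives per-capita rates of gaining and losing a cooperator

$$
W_\pm(\rho)=\tfrac12\rho(1-\rho)[1\pm h(\rho)],\qquad
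h(\rho)=\sum_{j=0}^{n-1}\binom{n-1}{j}h_j\,\rho^j(1-\rho)^{n-1-j}. \tag{1}
$$

We take Eq. (1) as the model and assume $|h_j|\le\frac12$. An *$n$-player game* is thus a point of the cube $[-\frac12,\frac12]^n$, and "almost every" refers to Lebesgue measure on this cube.

For cells of $\Omega$ players, the Langevin equation has noise variance $(W_++W_-)/\Omega=\rho(1-\rho)/\Omega$ and drift

$$
A(\rho)=\rho(1-\rho)h(\rho)=g_1\rho+g_2\rho^2+g_3\rho^3+\cdots . \tag{2}
$$

The map from the game to its Landau coefficients $(g_1,\dots,g_n)$ is linear and invertible. (The sign of $g_3$ is opposite to that in [4].)

### 2.2 Pairwise networks

A *pairwise network* consists of $C$, $D$ and $m$ memory species with densities $x=(x_1,\dots,x_m)$. Its reactions follow mass action, have at most two reactants, and conserve the number of players. Its rate equations therefore have the form

$$
\dot\rho=F(\rho,x),\qquad \dot x=q(\rho,x), \tag{3}
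$$

where $F,q_1,\dots,q_m$ are polynomials of degree at most two.

The memory is *short-lived* if there is a continuous nonnegative branch $x^*(\rho)$, $0\le\rho\le1$, on which $q=0$ and all eigenvalues of $\partial_xq$ have negative real part. If there are several such branches, any one may be chosen. Below, "network" always means a pairwise network with short-lived memory. Its *effective drift*

$$
A^*(\rho)=F(\rho,x^*(\rho))
$$

is analytic, and its Taylor coefficients at $\rho=0$ are the Landau coefficients of the network. The network of [4] belongs to this class.

In the networks constructed here, a reaction changes either one player or the memories, never both. The memory reactions can thus be sped up by a common factor without changing $x^*$. Adiabatic elimination then gives *effective rates* $W_\pm^*(\rho)$, the conversion rates evaluated at $x^*(\rho)$. We say that a network *realizes* a function $H$ if

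$$
W_\pm^*(\rho)=\tfrac12\rho(1-\rho)[1\pm H(\rho)]. \tag{4}
$$

These rates have drift $\rho(1-\rho)H$ and exactly the noise of Eq. (1). All our statements concern the effective drift and rates.

### 2.3 Memory cost

**Theorem 1.** Let $n\ge2$.

(a) For every $n$-player game and every $\varepsilon>0$, there is a network with at most $(2n)^{1/3}+22$ memory species that realizes a function $H$ with

$$
H-h=O(\rho^n)\ \text{ as }\rho\to0,\qquad |H-h|+|H'-h'|\le\varepsilon\ \text{ on }[0,1].
$$

In particular, it has exactly the Landau coefficients $g_1,\dots,g_n$ of the game.

(b) For almost every $n$-player game, no network with at most $(2n)^{1/3}-2$ memory species has the coefficients $g_1,\dots,g_n$. Nor is $A$ a pointwise limit of effective drifts of such networks.

The number of species in (a) does not depend on $\varepsilon$. If the accuracy is fixed before $n$ grows, fewer are needed.

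**Theorem 2.** Fix $0<\varepsilon<\frac12$. Let $M_\varepsilon(n)$ be the least $m$ such that every $n$-player game admits a network with at most $m$ memory species and $|A^*-A|\le\varepsilon\rho(1-\rho)$ on $[0,1]$. There are constants $c_1,c_2>0$, depending only on $\varepsilon$, such that for all large $n$

$$
c_1n^{1/8}\le M_\varepsilon(n)\le c_2n^{1/8}.
$$

The networks giving the upper bound have rates of the form (4).

Theorem 1 is proved in Section 3, and Theorem 2 in Section S2 of the Supplementary Material. Three simpler facts, proved in Section S3, complete the picture.

(i) The function $h$ itself is realized, with no error, by $3\lceil n^{1/3}\rceil+4$ species.

(ii) For a three-player game with $\deg h=2$, the identity $A^*=A$ can be achieved with two species but not with one.

(iii) The least number of species giving a multicritical drift $A^*=-g\rho^k+O(\rho^{k+1})$ with $g>0$ is $(1+o(1))\log_2k$ as $k\to\infty$.

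## 3 An optimal pairwise realization with memory

A network with $m$ species has about $m^3/2$ adjustable rates, one for each species created and each unordered pair creating it. The task is to make nearly all of them act independently on the drift.

### 3.1 Circuits

A *circuit* with $s$ gates is a system $\xi_i=p_i(\rho,\xi_1,\dots,\xi_{i-1})$, $1\le i\le s$, where the $p_i$ are real polynomials of degree at most two. Reaction rates must be positive, whereas circuits may subtract. The next lemma, proved in Section S1, removes this obstacle at an additive cost and also allows weak feedback.

**Lemma 1.** For every circuit there is $\eta>0$ with the following properties. Let $r_1,\dots,r_s$ be polynomials of degree at most two in $(\rho,\xi_1,\dots,\xi_s)$, with coefficients smaller than $\eta$ in absolute value. Then $\xi=p+r$ has a solution on $0\le\rho\le1$ that is analytic in $\rho$ and in the coefficients of $r$, and reduces to the circuit values at $r=0$. For every real $K$ such that $H=K\xi_s$ satisfies $|H|<1$ on $[0,1]$, the function $H$ is realized by a network with $s+5$ memory species.

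### 3.2 Two chains that cancel

We compute the same power in two ways and subtract, so that the output vanishes identically. The game will be encoded in the first-order response of this output to small couplings. Reading a result from the leading term of a cancellation is the idea behind approximate algebraic computation [11].

Let $t=1+\lambda\rho$ with $\lambda>0$, and let $\ell$ be the least even integer not smaller than $(2n)^{1/3}+14$. Consider the circuit

$$
\begin{gathered}
\xi_1=t,\qquad \xi_2=\xi_1^2,\qquad \xi_3=\xi_1\xi_2,\qquad \xi_i=\xi_{i-2}^2\quad(4\le i\le\ell),\\
\xi_{\ell+1}=\xi_\ell\,\xi_{\ell-2}-\xi_{\ell-1}^2 .
\end{gathered} \tag{5}
$$

For $i\le\ell$ we have $\xi_i=t^{d_i}$, where $(d_i)=(1,2,3,4,6,8,12,\dots)$, that is, $d_{2j}=2^j$ and $d_{2j+1}=3\cdot2^{j-1}$ for $j\ge1$. Both products in the last gate equal $t^E$ with $E=3\cdot2^{\ell/2-1}$. Hence $\xi_{\ell+1}=0$.

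Now add $\mu\xi_j\xi_k$ to gate $i$, where $3\le i,j,k\le\ell$. The indices $j$ and $k$ may exceed $i$. To first order in $\mu$ the added term takes its unperturbed value, so the relative change of $\xi_i$ is $\mu t^{d_j+d_k-d_i}$. This relative change doubles at each step of the chain $i,i+2,\dots$. It reaches only the first product of the last gate if $i$ is even, and only the second if $i$ is odd. Therefore

$$
\xi_{\ell+1}=\mu\,\chi_i\,t^{E+d_j+d_k-d_i}+O(\mu^2), \tag{6}
$$

with a constant $\chi_i\ne0$. The first-order responses to several couplings add.

Call a coupling $(i;\{j,k\})$ *separated* if any two of its three indices differ by at least six.

**Lemma 2.** Distinct separated couplings have distinct exponents in Eq. (6), and there are at least $n$ of them.

*Proof.* For $i\ge3$ we have $d_{i+6}=8d_i$ and $d_{i+1}\ge\frac43d_i$. Take a signed sum of at most three of the $d_i$ with separated indices, and let $d_u$ be its largest term. Since $\frac18+\frac1{64}=\frac9{64}$, the sum has the sign of that term, and its absolute value lies in $[\frac{55}{64}d_u,\frac{73}{64}d_u]$. These intervals are disjoint because $\frac{73}{55}<\frac43$. The sum thus determines $u$ and the sign attached to it. Subtracting that term and repeating recovers the coupling from $d_j+d_k-d_i$.

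The set $\{3,\dots,\ell\}$ has $\binom{\ell-12}{3}$ separated triples, and each offers three choices of $i$. The total is at least $(\ell-14)^3/2\ge n$. ∎

### 3.3 Matching the Landau coefficients

*Proof of Theorem 1(a).* We may assume $\varepsilon<\frac12$. Choose $n$ separated couplings, with exponents $e_1,\dots,e_n$. The matrix $\big[\binom{e_a}{k}\big]$, with $1\le a\le n$ and $0\le k<n$, is a Vandermonde matrix times an invertible triangular matrix. It is therefore invertible, and there are linear combinations $\phi_k$ of the functions $(1+z)^{e_a}$ with

$$
\phi_k(z)=z^k+O(z^n),\qquad 0\le k<n .
$$

For a polynomial $f=\sum_{k<n}f_k\rho^k$, define

$$
(\mathcal T_\lambda f)(\rho)=\sum_{k<n}f_k\lambda^{-k}\phi_k(\lambda\rho)=\sum_{a=1}^n\alpha_a(f)\,t^{e_a}. \tag{7}
$$

The $\alpha_a$ are linear in $f$. We have $\mathcal T_\lambda f=f+O(\rho^n)$, and $\mathcal T_\lambda f\to f$ in $C^1[0,1]$ as $\lambda\to0$. Fix $\lambda$ so that $\mathcal T_\lambda h$ is within $\varepsilon/2$ of $h$ in $C^1$.

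Switch on the $a$-th coupling $(i;\{j,k\})$ with strength $\mu\alpha_a(f)/\chi_i$, for all $a$ at once. By Lemma 1, the output is analytic in $(\rho,\mu,f)$ for small $\mu$ and for $f$ near $h$. It vanishes at $\mu=0$, so

$$
H(\rho;\mu,f)=\xi_{\ell+1}/\mu
$$

extends analytically to $\mu=0$. By Eq. (6), its value there is $\mathcal T_\lambda f$.

Consider the map sending $f$ to the Taylor polynomial of degree $n-1$ of $H(\cdot\,;\mu,f)$ at $\rho=0$. At $\mu=0$ this map is the identity. The implicit function theorem gives polynomials $f_\mu\to h$ for which that Taylor polynomial is exactly $h$. For small $\mu\neq0$, the function $H(\cdot\,;\mu,f_\mu)$ is within $\varepsilon$ of $h$ in $C^1$, so its absolute value is below one. Lemma 1 with $K=1/\mu$ realizes it using $\ell+6\le(2n)^{1/3}+22$ species. ∎

### 3.4 Optimality

*Proof of Theorem 1(b).* We count parameters, as in [8]. Let $\theta\in\mathbb R^\Lambda$ list the coefficients of $F$ and $q$. If $m\le(2n)^{1/3}-2$, then

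$$
\Lambda=(m+1)\binom{m+3}{2}<\frac{(m+2)^3}{2}\le n. \tag{8}
$$

We use standard facts on semialgebraic sets [12]: their dimension does not increase under semialgebraic maps, and is preserved by closure and by maps with finite fibers.

Consider the pairs $(\theta,x)$ for which $q(0,x)=0$ and $\partial_xq(0,x)$ is invertible. They form a semialgebraic set with finitely many points over each $\theta$, so its dimension is at most $\Lambda$. By implicit differentiation, the Landau coefficients are rational functions on this set. The attainable vectors $(g_1,\dots,g_n)$ therefore lie in a set of dimension less than $n$.

For limits, fix distinct $\rho_1,\dots,\rho_n\in(0,1)$. Apply the same argument to the tuples $(\theta,x^1,\dots,x^n)$ in which $x^j$ is a nondegenerate zero of $q(\rho_j,\cdot)$. The attainable vectors $(A^*(\rho_j))_j$ and their limits lie in a set of dimension at most $\Lambda<n$. The map from the game to $(A(\rho_j))_j$ is linear and invertible, so the corresponding games have measure zero. ∎

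## 4 Discussion

In the well-mixed setting, group size and memory can be exchanged at a definite rate: $m$ memory species replace arbitrary games of $m^3/2+O(m^2)$ players, and generically no more. Because Theorem 1(a) controls derivatives, the replacement also preserves the phase portrait of the drift whenever the fixed points of the game are nondegenerate. Stable cooperative states and critical masses are then reproduced as closely as desired.

The cost depends on what is to be reproduced. The mean-field exponents of a critical point are set by the leading power $\rho^k$ of the drift [4], which costs about $\log_2k$ species. The whole selection term of a bounded game, at fixed accuracy, costs order $n^{1/8}$ in the worst case. All the Landau coefficients that identify a generic game cost $(2n)^{1/3}$. This agrees with the conclusion of [4] that critical behavior does not reveal group interactions. It also shows that an exactly known drift does carry microscopic information, since it bounds from below the size of any pairwise explanation of this kind.

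The exponent $1/8$ has a simple origin. Binomial sampling smooths the payoffs, so that only about $\sqrt n$ bits of a game are visible at fixed accuracy. A network has about $m^3$ rates, and it can read about $m$ digits of each. Theorem 2 makes the balance $m^4\sim\sqrt n$ rigorous.

The constructions need extremely precise and widely separated rates. They show that the lower bounds cannot be improved without restricting the rates, and are not proposed as behavioral models. We have not treated lattices, rare fluctuations at finite memory speed, or memories that oscillate instead of relaxing. Finally, for the exact identity $A^*=A$ our results fix the order $n^{1/3}$, but leave the constant between $2^{1/3}$ and $3$.

# Supplementary Material

## S1 From circuits to reactions

We prove Lemma 1. Signed quantities are usually stored as differences of two densities [13], which would double the number of species. Here all gates share one reference species.

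**Solution and rescaling.** The Jacobian of $p-\xi$ with respect to $\xi$ is triangular, with $-1$ on the diagonal. For small $\eta$, the implicit function theorem and compactness of $[0,1]$ give the analytic solution. By continuity, it is a linearly stable equilibrium of $\dot\xi=p+r-\xi$.

Put $\zeta_i=\sigma_i\xi_i$ with $\sigma_i>0$, and

$$
\tilde p_i(\rho,\zeta)=\sigma_i\,(p_i+r_i)(\rho,\zeta_1/\sigma_1,\dots,\zeta_s/\sigma_s).
$$

Choose $\sigma_1,\sigma_2,\dots$ successively small, and then decrease $\eta$. Since $p_i$ involves only earlier gates, this makes all coefficients of the $\tilde p_i$, and all values $\zeta_i(\rho)$, as small as we wish.

**Gates.** Write $\bar\rho=1-\rho$ for the density of defectors. Introduce species $Y_0,\dots,Y_s$ with

$$
\dot y_0=B-y_0,\qquad
\dot y_i=B+\tilde p_i(\rho,y_1-y_0,\dots,y_s-y_0)-y_i, \tag{S1}
$$

where

$$
B=\frac{2}{9(s+1)}\Big(\rho+\bar\rho+\sum_{j=0}^s y_j\Big)^2 .
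$$

Using $1=\rho+\bar\rho$, write each $\tilde p_i$ as a quadratic form in $(\rho,\bar\rho,y_0,\dots,y_s)$. Every quadratic monomial appears in $B$ with coefficient at least $2/[9(s+1)]$. After the rescaling, $B+\tilde p_i$ therefore has only positive coefficients. Each of its monomials is the rate of a reaction $X+X'\to X+X'+Y_i$, and the term $-y_i$ is the decay $Y_i\to\varnothing$.

In the coordinates $\zeta_i=y_i-y_0$ and $b=(s+1)y_0$, Eq. (S1) reads

$$
\dot\zeta=\tilde p(\rho,\zeta)-\zeta,\qquad
\dot b=\tfrac29\Big(1+b+\sum_i\zeta_i\Big)^2-b .
$$

The first equation has the stable equilibrium found above. When $\sum_i\zeta_i=0$, the second has the equilibrium $b=\frac12$, with eigenvalue $-\frac13$. For small $\zeta$ this equilibrium persists and stays stable, and all $y_i$ are positive.

**Output.** Add four species $U_\pm,V_\pm$ with

$$
\dot u_\pm=u_\pm\Big[\frac12\pm\frac{K(y_s-y_0)}{2\sigma_s}-u_\pm\Big],\qquad
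\dot v_+=\rho u_+-v_+,\qquad
\dot v_-=\bar\rho u_--v_- .
$$

The first equation uses reactions of the types $U\to2U$, $U+Y\to2U+Y$, $U+Y\to Y$ and $U+U\to U$. The other two use creation by a pair and decay. Since $|H|<1$, the equilibrium $u_\pm=(1\pm H)/2$ is positive, with eigenvalue $-u_\pm$. The full memory Jacobian is block triangular in the order $(\zeta,b,u,v)$, with stable diagonal blocks. The memory is therefore short-lived.

Finally, let players change only through $D+V_+\to C+V_+$ and $C+V_-\to D+V_-$, both with rate constant one. Then $W_+^*=\bar\rho v_+$ and $W_-^*=\rho v_-$, which is Eq. (4). The number of species is $s+5$. ∎

If only the drift matters, the reaction types of [4] suffice. For $K>0$, omit $U_\pm$ and create $V_+$ and $V_-$ at rates $K\rho y_s/\sigma_s$ and $K\bar\rho y_0/\sigma_s$. The effective drift is again $\rho\bar\rho H$. For $K<0$, use $|K|$ and exchange $y_s$ with $y_0$.

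## S2 Fixed accuracy

We prove Theorem 2. Implicit constants may depend on $\varepsilon$.

### S2.1 Upper bound

By Lemma 1, it suffices to find a circuit with $O(n^{1/8})$ gates whose output satisfies $|H|\le\frac12$ and $|H-h|\le\varepsilon$. We adapt the bit-extraction method of neural network theory [14,15] to quadratic gates.

**Cells.** Write $1-2\rho=\cos\varphi$ with $0\le\varphi\le\pi$, so that $d\rho/d\varphi=\sqrt{\rho(1-\rho)}$. If $I$ is binomial with parameters $n-1$ and $\rho$, then $h'(\rho)=\mathrm{Cov}(h_I,I)/[\rho(1-\rho)]$. The Cauchy–Schwarz inequality gives $|dh/d\varphi|\le\sqrt n/2$.

Let $Q=\lceil4/\varepsilon\rceil$, and let $R$ be the least positive multiple of four with $\pi\sqrt n/2^{R+1}\le1/Q$. Put $L=2^{R/4}=O(n^{1/8})$. Divide $[0,\pi]$ into $2^R$ equal cells. Over one cell width, $h$ changes by at most $1/Q$.

The functions $z_j=\cos(2^j\varphi)$, $0\le j<R$, cost one gate each, since $z_0=1-2\rho$ and $z_{j+1}=2z_j^2-1$. Their signs label the cells bijectively. Their zeros are the interior cell boundaries, and each boundary is a zero of exactly one $z_j$.

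If $|z_j|<2^{-R}$, then $\varphi$ is less than half a cell from a zero of $z_j$. At a given $\varphi$ this happens for at most one $j$. Consequently, for $0<\tau<2^{-R}$, the signs of the $z_j-\tau$, when nonzero, label a cell whose center is within one cell width of $\varphi$.

**Copies.** For $a=1,\dots,Q$, set $\tau_a=a2^{-R}/(Q+1)$. Copy $a$ reads the cell labeled by the signs of $z_j-\tau_a$. Call it *undecided* at $\varphi$ if $|z_j-\tau_a|<2^{-R}/(2Q+2)$ for some $j$. Such a $z_j$ lies in $(0,2^{-R})$, so $j$ is unique, and the intervals around the different $\tau_a$ are disjoint. Thus at most one copy is undecided.

Copy $a$ assigns to a cell the bit $+1$ if $h>-\frac12+a/Q$ at its center, and $-1$ otherwise. Below we build for each copy an output $o_a$ that always lies in $[-1,1]$ and, if the copy is decided, is within $1/Q$ of the bit it reads. Set

$$
H=\frac1{2Q}\sum_{a=1}^Qo_a .
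$$

To bound the error, assign to an undecided copy the bit of a cell containing $\varphi$. Then the number of bits equal to $+1$ differs from $Q(h+\frac12)$ by at most two. Exact bits would therefore give an error of at most $2/Q$. The undecided copy adds at most $1/Q$, and rounding adds at most $1/(2Q)$. Hence $|H-h|\le\varepsilon$.

**Address.** The odd polynomial $\psi(v)=(3v-v^3)/2$ maps $[-1,1]$ into itself and costs two gates. It satisfies $\psi(v)\ge\frac{11}8v$ on $[0,\frac12]$ and $1-\psi(v)\le\frac32(1-v)^2$ on $[0,1]$.

Put $\beta=16^{-L}/(40R)$. Apply $\psi$ repeatedly to $(z_j-\tau_a)/2$, and map $[-1,1]$ affinely onto $[0,1]$. Since $\log\log(1/\beta)=O(R)$, after $O(R)$ iterations we obtain numbers $b_j\in[0,1]$ that, in a decided copy, are within $\beta$ of the indicators of $z_j>\tau_a$.

Split the $R$ numbers $b_j$ into four equal groups, so that cells are indexed by $(i,j,k,l)\in\{0,\dots,L-1\}^4$. In each group, form the $L$ products that contain either $b$ or $1-b$ for each member $b$. This takes at most $2L$ gates per group and yields probability vectors $e^{(1)},\dots,e^{(4)}$. In a decided copy, their product puts weight at least $1-R\beta$ on the cell being read.

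**Table.** The Chebyshev polynomial $T(v)=2(2v^2-1)^2-1$ maps $[-1,1]$ into itself with Lipschitz constant $16$. It maps each of $I_+=[2^{-1/2},1]$ and $I_-=-I_+$ onto $[-1,1]$. Taking successive preimages, we find numbers $c_{ijk}\in[-1,1]$ such that, for every $l<L$, the iterate $T^{\circ l}(c_{ijk})$ lies in $I_+$ or $I_-$ according to the bit of cell $(i,j,k,l)$. Compute

$$
c=\sum_ke^{(3)}_k\Big(\sum_{i,j}c_{ijk}\,e^{(1)}_ie^{(2)}_j\Big),\qquad
o=\sum_le^{(4)}_l\,T^{\circ l}(c).
$$

Each inner sum is a single gate, so this takes $O(L)$ gates. Both $c$ and $o$ always lie in $[-1,1]$. If the copy is decided and reads $(i,j,k,l)$, then $|c-c_{ijk}|\le2R\beta$, and

$$
|o-T^{\circ l}(c_{ijk})|\le2R\beta(16^L+1)\le\tfrac1{10}.
$$

Thus $o$ has the correct sign and $|o|>\frac12$. A further $O(\log Q)$ iterations of $\psi$ give $o_a$. The whole circuit has $O(L+R^2)=O(n^{1/8})$ gates. ∎

### S2.2 Lower bound

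We count sign patterns, following [16]. Feedback makes the steady state multivalued, so we must also follow its branches.

**Lemma 3.** Let $m\ge1$ and $0<\rho_1<\dots<\rho_J<1$. If networks with at most $m$ memory species attain all $2^J$ patterns of strict signs of $(A^*(\rho_j))_j$, then $J\le c\,m^4$, where $c$ is an absolute constant.

*Proof.* We may assume $J\ge2$ and, after adding idle decaying species, that there are exactly $m$ species. Let $\theta$ list the $\Lambda\le12m^3$ coefficients of $F$ and $q$. Call $\theta\in\mathbb C^\Lambda$ *exceptional* if one of the following holds over $\mathbb C$:

1. The parts of $q_1,\dots,q_m$ that are quadratic in $x$ have a common zero $x\neq0$.
2. At some zero of $q$, the matrix $\partial_{(\rho,x)}q$ has rank less than $m$.
3. For some $j$, the map $q(\rho_j,\cdot)$ has a zero at which $\partial_xq$ is singular or $F=0$.

Each condition defines a constructible set of measure zero. For the first, this holds because it is the vanishing of a resultant, which is nonzero for $x_1^2,\dots,x_m^2$. For the others, it follows from Sard's theorem by varying the constant terms of $q$ and $F$.

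Express the rank conditions through a nonzero left null vector, and normalize one coordinate of each nonzero vector to one. The exceptional set becomes a union of $O(mJ)$ coordinate projections of varieties. Each variety is defined by at most $2m+1$ equations of degree at most three in $\theta$ and the auxiliary variables.

By Bézout's inequality, the degrees of the components of each variety sum to at most $3^{2m+1}$. Taking the closure of a linear projection does not increase degree, and a proper irreducible variety of degree $d$ lies in a hypersurface of degree at most $d$ [17]. Multiply the resulting equations and their complex conjugates. This gives a nonzero real polynomial $G$, of degree $d\le J\,2^{O(m)}$, that vanishes at every exceptional real $\theta$.

A real algebraic set in $\mathbb R^N$ defined in degree $k$ has at most $k(2k-1)^{N-1}$ connected components [18]. Applying this to $\{(\theta,y):yG(\theta)=1\}$ shows that $\{G\ne0\}$ has at most $(2d+1)^{\Lambda+1}$ components.

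Let $\theta$ vary in one such component $\mathcal U$, and put

$$
\Gamma_\theta=\{(\rho,x)\in[\rho_1,\rho_J]\times\mathbb R^m:q(\rho,x)=0\}.
$$

Since condition 1 fails, $\Gamma_\theta$ is bounded, locally uniformly in $\theta$. Since conditions 2 and 3 fail, it is a smooth compact curve that meets the hyperplanes $\rho=\rho_j$ transversally, at points where $F\ne0$.

By Ehresmann's theorem, $\Gamma_\theta$ moves by an isotopy along any path in $\mathcal U$. Its intersections with the hyperplanes move continuously, neither appear nor disappear, and keep their signs of $F$. Each connected component of $\Gamma_\theta$ therefore keeps its list of pairs $(j,\operatorname{sign}F)$. By Bézout's theorem, at most $2^m$ components meet $\rho=\rho_1$. These supply at most $2^m$ lists for all of $\mathcal U$.

Now take a network that attains a strict sign pattern. Because $\partial_xq$ is invertible on $x^*$, the branch and its signs persist under small changes of $\theta$. We may thus assume $G(\theta)\ne0$; the perturbed coefficients need not come from reactions. The graph of the branch is compact, connected, and open in $\Gamma_\theta$, so it is a connected component. Its list is the given sign pattern. Therefore

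$$
2^J\le2^m(2d+1)^{\Lambda+1}.
$$

This gives $J=O\big(m^3(m+\log J)\big)$, and hence $J=O(m^4)$. ∎

To finish, let $J=\big\lfloor\sqrt{(\frac12-\varepsilon)(n-1)/2}\big\rfloor$, and divide $[0,1]$ into $J$ equal intervals with midpoints $\rho_j$. Given signs $s_1,\dots,s_J$, set $h_i=s_j/2$ when $i/(n-1)$ lies in the $j$-th interval. By Chebyshev's inequality, a binomial proportion with mean $\rho_j$ falls outside that interval with probability at most $J^2/(n-1)$. Thus

$$
s_jh(\rho_j)\ge\frac12-\frac{J^2}{n-1}>\varepsilon .
$$

Any network within the tolerance of Theorem 2 has $s_jA^*(\rho_j)>0$ for all $j$. Lemma 3 now gives $M_\varepsilon(n)\ge c_1n^{1/8}$ for large $n$. ∎

## S3 Exact realizations and multicritical points

**(i)** Let $k=\lceil n^{1/3}\rceil$ and $h=\sum_{i<k^3}f_i\rho^i$. The powers $\rho,\dots,\rho^k$ and $\rho^{2k},\rho^{3k},\dots,\rho^{k^2}$ take $2k-1$ gates. Starting from $\omega_k=0$, use $k$ further gates

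$$
\omega_l=\rho^{k^2}\omega_{l+1}+\sum_{0\le i,j<k}f_{i+kj+k^2l}\,\rho^i\rho^{kj},\qquad l=k-1,\dots,0 .
$$

This is a three-level version of the scheme of [8], and $\omega_0=h$. Lemma 1 gives $3k+4$ species.

**(ii)** With no memory, the drift has degree at most two. With one memory, $F$ has no $x^2$ term, since an encounter of two memories involves no player. So $F=F_0(\rho)+(\alpha+\alpha'\rho)x$ with $\deg F_0\le2$. If $A^*$ is a quartic polynomial, then $x^*$ is a rational function that grows like $\rho^k$ at infinity, with $k\ge3$. In the identity $q(\rho,x^*)=0$, the terms $x^2$, $\rho x$ and $x$ grow with distinct exponents $2k>k+1>k>2$. Their coefficients must all vanish, contradicting $\partial_xq\ne0$.

For sufficiency, write $h=f_0+f_1\rho+f_2\rho^2$. After exchanging $C$ and $D$ if necessary, $f_2<0$. Imitation at rates $(1\pm f_0)/2$ supplies the first term.

- If $f_1\ge0$, create $x=\rho^2$ and $y=\bar\rho x$, as in [4]. Let $X$ convert defectors at rate $f_1$, and let $Y$ convert cooperators at rate $-f_2$.
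- If $f_1<0$, create $z=\rho\bar\rho$ and $y=\rho z$. Let $Z$ and $Y$ convert cooperators at rates $-f_1$ and $-f_2$.

In both cases $A^*=\rho\bar\rho h$.

**(iii)** If $A^*$ vanishes to order exactly $k$ at zero, then $(0,x^*(0))$ is an isolated solution of $F=q=0$ with multiplicity $k$. These are $m+1$ equations of degree at most two in $m+1$ unknowns, so Bézout's theorem gives $k\le2^{m+1}$. Conversely, $\rho^{k-1}$ can be computed with $(1+o(1))\log_2k$ multiplications [19], and Lemma 1 then realizes $H=-\rho^{k-1}/2$. ∎
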